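\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\fin}{\mathsf{Fin}}
\newcommand{\set}{\mathsf{Set}}
\newcommand{\Ptime}{\mathsf{P}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\FPT}{\mathsf{FPT}}
\newcommand{\Wone}{\mathsf{W[1]}}
\newcommand{\F}{\mathbb F}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\pol}{pol}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\Lan}{Lan}
\DeclareMathOperator{\CSP}{CSP}
\DeclareMathOperator{\dom}{dom}
\newcommand{\PLC}[1]{\operatorname{PCSP}_{\mathit{sat}}(\id,#1)}
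\newcommand{\gl}[1]{\langle #1\rangle}

\title{No polynomial-time minion relaxation solves all tractable CSPs,
unless $\FPT=\Wone$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local consistency, linear and affine integer programming, and the hierarchies
built from them are \emph{minion relaxations}: they accept a Label Cover
instance if it becomes solvable after a fixed set functor is applied to it.
Zhuk recently proved that every finite-template constraint satisfaction problem
(CSP) on the tractable side of the dichotomy is solved by such a hierarchy, at a
level which grows with the template. We show that, unless $\FPT=\Wone$, no
single minion relaxation that runs in polynomial time on all Label Cover
instances solves all of these problems. It must already fail on a coset problem
over a finite $2$-group.

The result comes from a question of Hadek, Jakl, and Opr\v{s}al. For a monad $M$
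on finite sets with no natural transformation to the identity, they ask whether
solvable Label Cover instances can be told in polynomial time from instances
with no solution in $M$. We show that no one polynomial-time algorithm does this
for all $M$, unless $\FPT=\Wone$. For every power of two $c\ge 2$, we give such
a monad for which time $O(n^{c-\varepsilon})$ is impossible under the Strong
Exponential Time Hypothesis. We also give a single endofunctor of finite sets,
with a natural Maltsev operation, whose problem is not in $\Ptime$ unless
$\FPT=\Wone$. Whether a single monad can be this hard is left open.
\end{abstract}

\section{Introduction}

Is there one relaxation that accounts for all tractable constraint satisfaction
problems? Bulatov~\cite{Bulatov17} and Zhuk~\cite{Zhuk20} proved that $\CSP(A)$,
for a finite template $A$, is in $\Ptime$ if the polymorphism minion $\pol(A)$
has no natural transformation to the identity functor, and is $\NP$-complete
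otherwise. We call templates of the first kind \emph{tractable}. Both algorithms
are tailored to the template, and much later work has tried to replace them by
an algorithm that ignores it~\cite{DalmauO24,LichterP,Zhuk25,BHZ}.

The candidates have a common form. An instance is written as a \emph{Label Cover
instance}, i.e.\ a finite diagram $D\colon\mathcal J\to\fin$ of finite sets,
whose solutions are the elements of $\lim D$. The algorithm is given by a
\emph{minion}, i.e.\ a functor $M\colon\fin\to\set$, and it accepts if
$M\circ D$ has a solution. Barto, Hadek, and Zhuk~\cite{BHZ} showed that this
form covers not only the basic relaxations but every level of their hierarchies,
and suggested that it should cover any reasonable CSP algorithm. At a fixed
level, these relaxations run in polynomial time even when the sets $D(i)$ are
large.

Hadek, Jakl, and Opr\v{s}al~\cite{HJO} isolated the problem that such an
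algorithm has to solve. For a minion $M$, the promise problem $\PLC M$ asks to
accept $D$ if it has a solution, and to reject it if $M\circ D$ has none. For
$M=\pol(A)$ and sets of bounded, large enough size, this problem is equivalent
to $\CSP(A)$~\cite{BBKO}. The functor $\pol(A)$ is a monad, and they
ask~\cite[Section~6]{HJO} whether $\PLC M$, with no bound on the sets, is in
$\Ptime$ for every monad $M\colon\fin\to\fin$ with no natural transformation
to $\id$.

There has since been much progress on algorithms. Zhuk~\cite{Zhuk26} proved that
a singleton combination of arc consistency and level $\lfloor|A|/2\rfloor$ of
affine integer programming solves $\CSP(A)$ for every tractable $A$.
Bodirsky~\cite{Bodirsky} turned this into an algorithm that is fixed-parameter
tractable in $|A|$. Its main step is a \emph{word test}, which comes from work
of Zhuk with Barto and Kompatscher and from a theorem of
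Th\'erien~\cite{Therien}. The test looks for a word over each set $D(i)$, such
that the constraints respect the numbers of short scattered subwords modulo a
prime. In both algorithms, the size of the sets is raised to a power that grows
with the level.

Earlier negative results concern particular algorithms. Lichter and
Pago~\cite{LichterP} found tractable templates that defeat several affine
hierarchies. An example of Kompatscher, the coset problem of the dihedral group
of order $8$, defeats the singleton version of BLP+AIP~\cite{Zhuk25}. Each time,
a stronger polynomial-time relaxation turned out to handle the example.

\paragraph{Our contributions.}
We show that, under a standard assumption, this process cannot end. Throughout,
$c\ge2$ is a power of two, and $U_c$ is the group of upper unitriangular
$(c+1)\times(c+1)$ matrices over $\F_2$. Thus $U_2$ is the dihedral group just
mentioned. In Section~\ref{sec:groups} we fix a tractable finite template $A_c$
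whose relations are cosets of subgroups of powers of $U_c$. Its monad
$M_c=\pol(A_c)$ has no natural transformation to $\id$. We write $n$ for the
size of a Label Cover instance, and SETH for the Strong Exponential Time
Hypothesis.

\begin{theorem}\label{thm:monads}
The following hold for the monads $M_c\colon\fin\to\fin$.
\begin{enumerate}
\item Unless $\FPT=\Wone$, no algorithm which is given $c$ and an instance
  solves $\PLC{M_c}$ in time $f(c)\cdot n^{O(1)}$ for a computable $f$.
\item Under SETH, for every $c$ and every $\varepsilon>0$, the problem
  $\PLC{M_c}$ cannot be solved in time $O(n^{c-\varepsilon})$.
\end{enumerate}
\end{theorem}

Time $n^{O(c)}$ is enough (Remark~\ref{rem:upper}), so the exponent has the
right order of growth. The hardness of the whole family can be collected in one
functor.

\begin{theorem}\label{thm:functor}
There is a functor $W\colon\fin\to\fin$ with a natural Maltsev operation such
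that $\PLC W$ is in $\Ptime$ for every fixed bound on the sizes of the sets, but
is not in $\Ptime$ without such a bound, unless $\FPT=\Wone$.
\end{theorem}

Unless $\FPT=\Wone$, then, the question of~\cite{HJO} has no positive answer by
a single algorithm, and it has a negative answer if `monad' is replaced by
`functor with a natural Maltsev operation'. We do not settle it for a single
fixed monad. The consequence for CSP algorithms does not need that case.

\begin{theorem}\label{thm:relaxations}
Measure the running time of a minion relaxation on all Label Cover instances.
\begin{enumerate}
\item Unless $\FPT=\Wone$, a polynomial-time minion relaxation solves
  $\CSP(A_c)$ for only finitely many $c$.
\item Under SETH, a minion relaxation that solves $\CSP(A_c)$ cannot run in time
  $O(n^{c-\varepsilon})$ for any $\varepsilon>0$.
\end{enumerate}
\end{theorem}

Nothing is assumed about how the relaxation is defined or computed. For the
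uniform CSP, in which the template is part of the input, we obtain a similar
barrier for all algorithms that are monotone under merging and adding values
(Corollary~\ref{cor:monotone}). Algorithms of other kinds are not ruled out.

\subsection{Our approach}

All three theorems follow from one unconditional reduction
(Theorem~\ref{thm:reduction}). It takes an arbitrary CSP instance with $d$
variables over an alphabet $\Sigma$, and returns a Label Cover instance of size
roughly $|\Sigma|^{d/c}$ on which the word test with subwords of length $c$ is
exact. So a test that sees about $d/c$ variables at a time reasons about all $d$
of them.

To see how this can happen, suppose that we had a single word whose letters are
total assignments. Let $c$ players choose one position each. Every player reads
a $1/c$ fraction of the variables from their letter, and the pieces are
assembled into an assignment. If the assembly were invariant under a transitive
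$2$-group of permutations of the players, the non-constant choices would cancel
modulo $2$. We would be left with the parity of every letter of the word.

No assembly is invariant, because each variable must be given to somebody. We
therefore move between an assembly and its translates by handing variables over.
A variable is shown to all players while it changes hands. If they all see the
same value, the handover changes nothing. Otherwise some players now hold
incompatible partial assignments. Their views then fit into one small Label
Cover set, since this takes a \emph{disjoint union} and not a product. A word
over this set records the order in which these players occur, and the order
breaks the symmetry.

The outcome is a formula for the parity of a letter which mentions only words
over small sets. It makes sense even when there is no global word. We show that
it always defines a function on assignments which sums to $1$ and vanishes
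outside the solutions.

The tools are classical. The cancellation is that of the localisation theorem
for elementary abelian groups~\cite{Borel}. We make it explicit with a shifted
cyclic subgroup~\cite{Carlson} and the homological perturbation
lemma~\cite{Brown}. The schedule of handovers is modelled on the configuration
space for splitting necklaces~\cite{Alon}. We prove everything we need from
these sources. That non-abelian groups can refute Label Cover instances which
abelian ones cannot is also known; see~\cite{Zhuk25,BHZ}, and~\cite{BGJLW} for a
related separation of group embeddings.

\subsection{Organisation of the paper}

Section~\ref{sec:prelim} defines $W$ and $M_c$. Section~\ref{sec:reduction}
describes the reduction, and Section~\ref{sec:symmetry} contains the main step
of its analysis. The theorems above are derived in Section~\ref{sec:lower}, and
Section~\ref{sec:conclusion} lists open problems.

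\section{Preliminaries}\label{sec:prelim}

We write $[d]=\{1,\dots,d\}$. For functors, $F\to G$ also means that a natural
transformation exists. A \emph{Maltsev operation} is a ternary operation with
$m(x,x,y)=m(y,x,x)=y$. The assumption $\FPT\ne\Wone$ says that the existence of
a $k$-clique in a graph with $v$ vertices cannot be decided in time
$f(k)\cdot v^{O(1)}$ for a computable $f$~\cite{DF}. SETH says that there is no
$\varepsilon>0$ such that, for every $a$, satisfiability of $a$-CNF formulas
with $v$ variables can be decided in time $O(2^{(1-\varepsilon)v})$~\cite{IP}.

\subsection{Label Cover and minions}

A Label Cover instance $D$ has finitely many variables $i$, a finite set $D(i)$
for each of them, and constraints given by maps $f\colon D(i)\to D(j)$. A
solution is a choice of $x_i\in D(i)$ with $f(x_i)=x_j$ for all constraints.
Sets and maps are listed explicitly, and $n$ is the length of this list. To view
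$D$ as a functor on a finite category, as in~\cite{HJO}, split each variable
into a source copy and a target copy joined by an identity map. This changes the
size by a constant factor.

All our minions $M\colon\fin\to\set$ send non-empty sets to non-empty sets. A
\emph{solution of $D$ in $M$} is a solution of $M\circ D$. A solvable instance
has a solution in every minion, and a natural transformation $M\to M'$ turns
solutions in $M$ into solutions in $M'$.

\subsection{Words}

For a finite set $X$, take the ring of non-commutative polynomials in $X$ over
$\F_2$, and set to zero every monomial that repeats a letter or has length more
than $c$. A word $w=x_1\cdots x_m$ over $X$ determines the element
\[
  [w]=(1+x_1)\cdots(1+x_m)
\]
of this finite ring. This is a truncated Magnus expansion, as used for Milnor's
reduced free groups~\cite{Milnor}. We write $g(y)$ for the coefficient of a
monomial $y$ in $g$. Thus $[w](y)$ is the parity of the number of occurrences of
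$y$ as a scattered subword of $w$.

\begin{definition}
Let $W_c(X)=\{[w]\mid w\text{ has odd length}\}$. A map $f\colon X\to Y$ induces
a ring homomorphism sending $[w]$ to $[f(w)]$, which makes $W_c$ a functor
$\fin\to\fin$. The functor $W$ is defined in the same way, without the bound $c$
on the length of monomials.
\end{definition}

There are natural transformations $\id\to W\to W_c$, and $W(X)=W_c(X)$ if
$|X|\le c$. Since $(1+x)^2=1$, the elements $[w]$ form a group in which
reversing a word gives the inverse. So $(g,g',g'')\mapsto g(g')^{-1}g''$ is a
natural Maltsev operation on $W$.

We use two identities for $g\in W_c(X)$. First, if $y$ is a word of at most $c$
distinct letters of $Y$, then
\begin{equation}\label{eq:push}
  \bigl(W_c(f)(g)\bigr)(y)=\sum_{y'\colon f(y')=y}g(y').
\end{equation}
Second, if $y^1,\dots,y^m$ are words whose letters are all distinct and at most
$c$ in total, then
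\begin{equation}\label{eq:shuffle}
  g(y^1)\cdots g(y^m)=\sum_{y}g(y),
\end{equation}
where $y$ runs through the \emph{shuffles} of $y^1,\dots,y^m$, i.e.\ the
arrangements of all these letters that keep the order within each $y^j$. Indeed,
for $g=[w]$, both sides count the ways to choose an occurrence of each $y^j$
in $w$.

\subsection{Unitriangular groups}\label{sec:groups}

Every element of $U_c$ is $1+T$ with $T^{c+1}=0$, so its order divides $2c$. Let
$M_c(X)$ be the set of maps $U_c^X\to U_c$ obtained by evaluating words over $X$
of length $1$ modulo $2c$. These maps form a clone, so $M_c$ is a monad on
$\fin$. The clone contains the Maltsev operation $xy^{2c-1}z=xy^{-1}z$. No
projection is Maltsev, so there is no natural transformation $M_c\to\id$.

Aichinger, Mayr, and McKenzie~\cite{AMM} proved that every clone on a finite set
which contains a Maltsev operation is the polymorphism clone of finitely many
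relations. Fix a finite structure $A_c$ on $U_c$, with non-empty relations, such
that $\pol(A_c)=M_c$. Its relations are closed under $xy^{-1}z$, so they are
cosets, and $\CSP(A_c)$ is in $\Ptime$~\cite{BD}.

\begin{lemma}\label{lem:MtoW}
There is a natural transformation $M_c\to W_c$.
\end{lemma}

\begin{proof}
Send the map defined by $w$ to $[w]$. To see that this is well defined, let
$y_1,\dots,y_k$ be distinct letters with $k\le c$. Evaluate $y_j$ as
$1+E_{j,j+1}$, where $E_{j,j+1}$ is a matrix unit, and all other letters as $1$.
The $(1,k+1)$ entry of the value of $w$ is $[w](y_1\cdots y_k)$. Naturality is
clear.
\end{proof}

\section{From CSPs to Label Cover}\label{sec:reduction}

In this section and the next, $I$ is a CSP instance with variables $[d]$ and an
alphabet $\Sigma$ of size at least $2$. Each constraint has a non-empty scope of
at most $a$ variables, and is given by its list of allowed assignments.

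\begin{theorem}\label{thm:reduction}
Given $I$ and a power of two $c\ge2$, one can construct a Label Cover instance
$D$ such that
\begin{enumerate}
\item if $I$ has a solution, then $D$ has a solution; and
\item if $D$ has a solution in $W_c$, then $I$ has a solution.
\end{enumerate}
The size of $D$ is at most $2^{O(cd)}\,|\Sigma|^{d/c+a+6c^2}$. The construction
takes time at most this bound times the length of $I$.
\end{theorem}

\subsection{Frames}

Put
\[
  r=\lfloor d/c\rfloor+2c+a.
\]
A partial assignment is a \emph{partial solution} if it satisfies all
constraints whose scope lies in its domain. We write $t\subseteq t'$ if $t'$
extends $t$.

\begin{definition}
A \emph{frame} $P=(Z;b_1,S_1;\dots;b_k,S_k)$, where $1\le k\le c$, consists of a
set $Z\subseteq[d]$ with $|Z|\le2c$, pairwise distinct assignments
$b_j\in\Sigma^Z$, and sets $S_j$ with $Z\subseteq S_j\subseteq[d]$ and
$|S_j|\le r$. The \emph{$j$-th part} of $P$ is the set of partial solutions with
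domain $S_j$ that extend $b_j$. The parts are pairwise disjoint. The set $D(P)$
is their union together with one more element $*$.
\end{definition}

In other words, a frame reads the variables in $Z$, and goes on to read $S_j$ if
it has seen $b_j$.

The variables of $D$ are the frames. Let $P$ be as above, and let
$P'=(Z';b'_1,S'_1;\dots;b'_{k'},S'_{k'})$. Suppose that $Z\subseteq Z'$ and that
there is an injection $m\colon[k']\to[k]$ with
\[
  b_{m(j)}\subseteq b'_j\quad\text{and}\quad S'_j\subseteq S_{m(j)}
  \qquad\text{for all }j\in[k'].
\]
There is at most one such injection. We then add a constraint $D(P)\to D(P')$.
It sends an element $t$ of the $m(j)$-th part to $t|_{S'_j}$ if
$b'_j\subseteq t$, and sends everything else to $*$.

Finally, the frame $P_0$ with $k=1$ and $Z=S_1=\emptyset$ has
$D(P_0)=\{\emptyset,*\}$. We add one more variable with the set $\{\emptyset\}$,
and the inclusion of this set in $D(P_0)$ as a constraint.

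There are at most $c\,2^{(c+1)d}|\Sigma|^{2c^2}$ frames, at most one constraint
for each ordered pair of them, and $|D(P)|\le1+c|\Sigma|^r$. Names of frames and
of values take $O(c^2d\log|\Sigma|)$ bits. Since $4c^2+2c+1\le6c^2$, this gives
the bounds in Theorem~\ref{thm:reduction}.

If $x$ is a solution of $I$, give $P$ the value $x|_{S_j}$ if $x|_Z=b_j$, and
the value $*$ if there is no such $j$. This satisfies all constraints, which
proves item~(1).

\subsection{Coefficients of a solution}

Call a tuple $(t_1,\dots,t_k)$ of partial assignments \emph{separated} if
$1\le k\le c$, every $\dom t_j$ has at most $r$ elements, and the restrictions
of the $t_j$ to $\bigcap_j\dom t_j$ are pairwise distinct. Permutations and
non-empty subtuples of a separated tuple are separated. The next lemma is all
that we use about a solution in $W_c$.

\begin{lemma}\label{lem:omega}
If $D$ has a solution in $W_c$, then there is an $\F_2$-valued function $\omega$
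on separated tuples $t=(t_1,\dots,t_k)$ with the following properties.
\begin{description}
\item[Unit.] $\omega(\emptyset)=1$, where $k=1$ and $\emptyset$ is the empty
  assignment.
\item[Support.] $\omega(t)=0$ if some $t_j$ is not a partial solution.
\item[Marginals.] If $i\notin\dom t_j$ and $|\dom t_j|<r$, then $\omega(t)$ is
  the sum of $\omega$ over the $|\Sigma|$ tuples obtained by extending $t_j$
  to $i$.
\item[Shuffles.] If the entries of $t$ are distributed into non-empty tuples
  $t^1,\dots,t^m$, then $\omega(t^1)\cdots\omega(t^m)$ is the sum of $\omega$
  over the shuffles of $t^1,\dots,t^m$.
\end{description}
\end{lemma}

\begin{proof}
Let $(g_P)$ be the solution. If some $t_j$ is not a partial solution, put
$\omega(t)=0$. For such $t$, both sides of the last two identities vanish. So
assume that all $t_j$ are partial solutions.

Say that $Z\subseteq\bigcap_j\dom t_j$ \emph{separates} $t$ if the $t_j|_Z$ are
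pairwise distinct. A separating set has a separating subset of fewer than $k$
elements: add its variables one at a time, each time increasing the number of
distinct restrictions. For a separating $Z$ with $|Z|\le2c$, let
\[
  P(t,Z)=(Z;\,t_1|_Z,\dom t_1;\,\dots;\,t_k|_Z,\dom t_k),
  \qquad \omega(t)=g_{P(t,Z)}(t_1\cdots t_k).
\]
If $Z\subseteq Z'$ are two such sets, there is a constraint from $P(t,Z)$ to
$P(t,Z')$ under which each $t_j$ is its own only preimage. By~\eqref{eq:push},
the two sets give the same value. Any two separating sets of fewer than $k$
elements lie in one of at most $2c$ elements. Hence $\omega(t)$ does not depend
on $Z$.

The unit property follows from the constraint into $P_0$, because a word of odd
length over a single letter contains that letter an odd number of times. For
marginals, apply~\eqref{eq:push} to the constraint into $P(t,Z)$ from the frame
in which $\dom t_j$ is enlarged by $i$. For shuffles, let $t'$ be any tuple of
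distinct entries of $t$. The constraint from $P(t,Z)$ to $P(t',Z)$ shows that
$\omega(t')=g_{P(t,Z)}(t')$, and~\eqref{eq:shuffle} applies.
\end{proof}

\section{Words break symmetries}\label{sec:symmetry}

In this section we prove the following statement. Together with
Lemma~\ref{lem:omega}, it gives item~(2) of Theorem~\ref{thm:reduction}. Write
$c=2^s$, and let $\F$ be the field with $c$ elements.

\begin{proposition}\label{prop:measure}
If $\omega$ has the four properties of Lemma~\ref{lem:omega}, then there is a
function $q\colon\Sigma^d\to\F$ such that $\sum_xq(x)=1$, and $q(x)=0$ whenever
$x$ is not a solution of $I$.
\end{proposition}

All vector spaces below are over $\F$, so there are no signs.

\subsection{Players and types}

The \emph{players} are the elements of the group $\Gamma=\F_2^s$, with standard
basis $\epsilon_1,\dots,\epsilon_s$. The group acts on the players by
translation. The \emph{top index} of a non-zero $\gamma\in\Gamma$ is the largest
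$j$ with $\gamma_j\neq0$.

Let $\sigma$ be a partition of the players. Call $j\in[s]$ \emph{free} for
$\sigma$ if it is not the top index of $l+l'$ for any two distinct players
$l,l'$ in the same block. Let $K(\sigma)\le\Gamma$ be spanned by the
$\epsilon_j$ with $j$ free. The following facts are immediate.
\begin{itemize}
\item Distinct players in the same coset of $K(\sigma)$ lie in different blocks
  of $\sigma$.
\item If $\sigma'$ refines $\sigma$, then $K(\sigma)\subseteq K(\sigma')$.
\item Translating $\sigma$ does not change $K(\sigma)$.
\item If $\sigma$ has one block, then $K(\sigma)=0$.
\end{itemize}

\begin{definition}
An \emph{ordering} for $\sigma$ is a choice $o$ of a linear order on each coset
of $K(\sigma)$. The pair $(\sigma,o)$ is a \emph{type}. The \emph{trivial type}
is the unique type whose partition has one block. If $\sigma'$ refines $\sigma$,
an ordering for $\sigma'$ \emph{extends} $o$ if it restricts to $o$ on each
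coset of $K(\sigma)$.
\end{definition}

\begin{lemma}\label{lem:fixed}
The trivial type is the only type fixed by $\Gamma$.
\end{lemma}

\begin{proof}
Let $(\sigma,o)$ be fixed. Then the blocks of $\sigma$ are the cosets of a
subgroup $H$. A non-zero element of $K(\sigma)$ would permute the finite set
$K(\sigma)$ non-trivially while preserving a linear order on it. So
$K(\sigma)=0$, and every $j\in[s]$ is the top index of an element of $H$. Such
elements are linearly independent, hence $H=\Gamma$.
\end{proof}

Fix a basis $\theta_1,\dots,\theta_s$ of $\F$ over $\F_2$. Write $\tau_\gamma$
for $\gamma$ regarded as an element of the group algebra $\F[\Gamma]$, and put
\[
  u=\sum_{j=1}^s\theta_j(1+\tau_{\epsilon_j}).
\]
The group algebra is commutative of characteristic two, so $u^2=0$.

\subsection{The complex of protocols}

\begin{definition}
A \emph{protocol} is a sequence $\alpha=(\alpha_1,\dots,\alpha_d)$ in which each
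$\alpha_i$ is a symbol of one of three kinds:
\begin{itemize}
\item $e_l$ for a player $l$; we say that the variable $i$ is \emph{private}
  to $l$;
\item $h_l$ for a player $l$; we say that $i$ is \emph{in transit};
\item $(\pi,B)$ for a partition $\pi$ of the players and a block $B$ of $\pi$;
  we say that $i$ is \emph{public} with \emph{pattern} $\pi$.
\end{itemize}
The \emph{degree} of $\alpha$ is the number of variables in transit. The
\emph{view} $S_l(\alpha)$ of a player $l$ consists of the variables that are
private to $l$, in transit, or public. The protocol is \emph{light} if every
view has at most $r$ elements. We let $\sigma(\alpha)$ be the coarsest common
refinement of the patterns in $\alpha$; it has one block if no variable is
public.
\end{definition}

A \emph{face} of $\alpha$ is obtained by replacing one symbol $h_l$ either by
$e_l$, or by some $(\pi,B)$ with $l\in B$. Passing to a face does not enlarge
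any view, and it refines $\sigma(\alpha)$ or leaves it unchanged.

A \emph{cell} is a pair $(\alpha,o)$ of a light protocol and an ordering for
$\sigma(\alpha)$. Its degree is that of $\alpha$, and its type is
$(\sigma(\alpha),o)$. Let $V$ be the vector space with the cells as a basis. The
group $\Gamma$ acts on it by translating players. Define
\[
  \partial(\alpha,o)=\sum_{\alpha'}\sum_{o'}(\alpha',o'),
\]
where $\alpha'$ runs through the faces of $\alpha$, and $o'$ through the
orderings for $\sigma(\alpha')$ that extend $o$.

The map $\partial$ commutes with $\Gamma$, and $\partial^2=0$. Indeed, a cell
arising in $\partial^2(\alpha,o)$ differs from $\alpha$ at two positions. It
arises exactly once for each order in which these two are changed, because its
ordering determines the intermediate one. Consequently the operator
\[
  \delta=\partial+u
\]
satisfies $\delta^2=0$.

Next we evaluate cells using $\omega$. A \emph{run} of a light protocol $\alpha$
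is a family of partial assignments $t_l\in\Sigma^{S_l(\alpha)}$, $l\in\Gamma$,
that respects the patterns: if $i$ is public with pattern $\pi$, then
$t_l(i)=t_{l'}(i)$ exactly when $l$ and $l'$ share a block of $\pi$. Its
\emph{output} is the assignment $x\in\Sigma^d$ with
\[
  x(i)=t_l(i)\qquad\text{if $\alpha_i$ is $e_l$, or $h_l$, or $(\pi,B)$ with
  $l\in B$.}
\]
Given an ordering $o$, list the players of each coset of $K(\sigma(\alpha))$ in
increasing order as $l_1,\dots,l_k$. They lie in different blocks of
$\sigma(\alpha)$, so the tuple $(t_{l_1},\dots,t_{l_k})$ is separated, already
by the public variables. The \emph{weight} of the run is the product of
$\omega(t_{l_1},\dots,t_{l_k})$ over all cosets.

Let $F_x(\alpha,o)$ be the total weight of the runs with output $x$. Let
$\Phi_x\colon V\to\F$ be the linear map that equals $F_x$ on cells of degree $0$
and vanishes on all other cells.

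\begin{lemma}\label{lem:cocycle}
For every $x\in\Sigma^d$, we have $\Phi_x\circ\delta=0$.
\end{lemma}

\begin{proof}
Translating the players preserves outputs and weights. So $\Phi_x$ is invariant
under $\Gamma$, and $\Phi_x\circ u=0$. It remains to evaluate $\Phi_x$ on
$\partial(\alpha,o)$ for a cell of degree $1$, say with $\alpha_i=h_l$. We
compute $F_x(\alpha,o)$ in two ways.

First, sum over the values $t_{l'}(i)$ for $l'\ne l$. They do not affect the
output. By the property of marginals, the result is $F_x(\alpha',o)$, where
$\alpha'$ is the face with $\alpha'_i=e_l$.

Second, group the runs by the partition $\pi$ that the values $t_{l'}(i)$ induce
on the players. The runs with a given $\pi$ are the runs of the face
$\alpha^\pi$ with $\alpha^\pi_i=(\pi,B)$ and $l\in B$, with the same outputs.
Each coset of $K(\sigma(\alpha^\pi))$ is a union of cosets of
$K(\sigma(\alpha))$. By the property of shuffles, the weight of a run for
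$(\alpha,o)$ is the sum of its weights for $(\alpha^\pi,o')$ over all $o'$
extending $o$. So $F_x(\alpha,o)=\sum_\pi\sum_{o'}F_x(\alpha^\pi,o')$.

Adding the two expressions gives $\Phi_x(\partial(\alpha,o))=0$.
\end{proof}

\subsection{Lifting from the trivial type}

Write $V=Q\oplus N$, where $Q$ is spanned by the cells of trivial type and $N$
by the others. Write $\partial=\partial_0+\partial_1$, where $\partial_0$
collects the terms with $\sigma(\alpha')=\sigma(\alpha)$. Thus $\partial_0$
preserves types, while $\partial_1$ increases the number of blocks. Both commute
with $\Gamma$. The part of $\partial^2$ that preserves types is $\partial_0^2$,
so $\partial_0^2=0$. Hence $\delta_0=\partial_0+u$ satisfies $\delta_0^2=0$.
Note that $\delta_0$ preserves $Q$, that $\delta$ preserves $N$, and that
$\partial_1$ takes values in $N$.

Call a subspace of $V$ \emph{stable} if it is preserved by $\Gamma$, by
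$\partial$, and by the projection onto the cells of each type. It is then
preserved by $\partial_0$ and $\partial_1$ as well.

\begin{lemma}\label{lem:lift}
There is a linear map $\iota\colon Q\to V$ such that
\begin{enumerate}
\item $\delta\iota=\iota\delta_0$;
\item $\iota$ fixes the cells of degree $0$, and sends a cell of degree $j$ to a
  combination of cells of degree at least $j-c+1$;
\item $\iota(Y\cap Q)\subseteq Y$ for every stable subspace $Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first construct an operator $T$ on $N$ with $uT+Tu=1$. Consider the
$\Gamma$-orbit of a non-trivial type $\lambda$. By Lemma~\ref{lem:fixed}, some
non-zero homomorphism $\chi\colon\Gamma\to\F_2$ vanishes on the stabiliser of
$\lambda$. On the span of the cells whose type lies in this orbit, let $p$ be
the operator that multiplies a cell of type $\gamma\lambda$ by $\chi(\gamma)$.
Then $\tau_\gamma p+p\tau_\gamma=\chi(\gamma)\tau_\gamma$, so $up+pu$ is
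multiplication by
\[
  v=\sum_{j}\theta_j\chi(\epsilon_j)\tau_{\epsilon_j}.
\]
The square of $v$ is the scalar $(\sum_j\theta_j\chi(\epsilon_j))^2$. It is
non-zero because the $\theta_j$ are independent over $\F_2$. So $v$ is
invertible, and we put $T=v^{-1}p$ on this span. Doing this for every orbit
defines $T$ on $N$. It satisfies $uT+Tu=1$, commutes with $\partial_0$, and
preserves both the degree and the number of blocks.

On $N$ we now have
\[
  \delta T+T\delta=1+\nu,\qquad\text{where }\nu=\partial_1T+T\partial_1.
\]
The operator $\nu$ lowers the degree by one and increases the number of blocks.
In $N$ this number lies between $2$ and $c$, so $\nu^{c-1}=0$. Moreover $\nu$
commutes with $\delta$, since $\delta T+T\delta$ does. Therefore
\[
  G=(1+\nu+\dots+\nu^{c-2})\,T
  \qquad\text{satisfies}\qquad \delta G+G\delta=1\text{ on }N.
\]

Define $\iota(y)=y+G\partial_1y$ for $y\in Q$. Items (2) and (3) can be read off
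this formula. For item~(1), use $\partial_1=\delta+\delta_0$ to get
$\delta\partial_1y=\delta\delta_0y=\partial_1\delta_0y$. Hence
\[
  \delta\iota(y)=\delta y+\partial_1y+G\delta\partial_1y
  =\delta_0y+G\partial_1\delta_0y=\iota(\delta_0y).\qedhere
\]
\end{proof}

Put $\Psi_x=\Phi_x\circ\iota\colon Q\to\F$. By Lemmas~\ref{lem:cocycle}
and~\ref{lem:lift},
\begin{equation}\label{eq:psi}
  \Psi_x\circ\delta_0=0,\qquad\text{and}\qquad
  \Psi_x\text{ vanishes on cells of degree at least }c.
\end{equation}

\subsection{Necklaces}

In a cell of trivial type, the only public symbol that can occur is
$z=(\{\Gamma\},\Gamma)$. Let $E$ be the chain complex of a star. It has a basis
consisting of $z$ and the $e_l$ in degree $0$ and the $h_l$ in degree $1$, with
$\partial_0h_l=e_l+z$. Then $(Q,\partial_0)$ is the subcomplex of
$E^{\otimes d}$ spanned by the light protocols. We use $\partial_0$, $u$, and
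$\delta_0$ on all of $E^{\otimes d}$.

The \emph{shadow} of a cell is what remains after forgetting the player $l$ in
every symbol $e_l$ and $h_l$, and the block $B$ in every symbol $(\pi,B)$. It
retains the kind of each symbol, the patterns, and the ordering. Let
$Y_0\subseteq V$ be spanned by the sums of two cells with the same shadow. The
shadow of a cell determines its type, the shadows of its translates, and the
shadows of the terms of its boundary. So $Y_0$ is stable.

\begin{lemma}\label{lem:necklace}
There is an element $\mu=\mu_0+\dots+\mu_{c-1}$ of $Q$, with $\mu_j$ of degree
$j$, such that
\begin{enumerate}
\item $\delta_0\mu=u\mu_{c-1}$;
\item $\mu_0$ is a single cell in which all variables are private, and
  $\mu_j\in Y_0$ for $j\ge1$;
\item in every cell occurring in $\mu$, all views have at most $r-a$ elements.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\beta\colon[d]\to\Gamma$ so that any $c$ consecutive variables go to
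distinct players. Define operators $\eta_i$ and $\kappa_i$ on $E$ by
\begin{align*}
  \eta_i(z)&=e_{\beta(i)}, & \eta_i(e_l)&=e_{\beta(i)}, & \eta_i(h_l)&=0,\\
  \kappa_i(z)&=h_{\beta(i)}, & \kappa_i(e_l)&=h_l+h_{\beta(i)}, &
  \kappa_i(h_l)&=0.
\end{align*}
Then $\eta_i$ is a chain map, and
$\partial_0\kappa_i+\kappa_i\partial_0=1+\eta_i$. On $E^{\otimes d}$ put
\[
  \eta=\eta_1\otimes\dots\otimes\eta_d,\qquad
  \kappa=\sum_{i=1}^d\eta_1\otimes\dots\otimes\eta_{i-1}\otimes\kappa_i
  \otimes1\otimes\dots\otimes1.
\]
A telescoping sum gives $\partial_0\kappa+\kappa\partial_0=1+\eta$. Also
$\eta\tau_\gamma=\eta$ for all $\gamma$, so $\eta u=0$. Define
\[
  \mu_0=e_{\beta(1)}\otimes\dots\otimes e_{\beta(d)},\qquad
  \mu_{j+1}=\kappa u\mu_j.
\]
Then $\partial_0\mu_{j+1}=u\mu_j+\kappa u\partial_0\mu_j$. The last term is
zero: for $j=0$ because $\partial_0\mu_0=0$, and for $j>0$ by induction and
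$u^2=0$. So $\partial_0\mu_{j+1}=u\mu_j$, which gives item~(1).

Call a protocol a \emph{necklace} if it has no public variables and if, on every
maximal interval of private variables, it has the form
$\alpha_i=e_{\beta(i)+\gamma}$ for some $\gamma$ depending on the interval.
Translates of necklaces are necklaces. The $i$-th summand of $\kappa$ kills a
necklace unless the variables $1,\dots,i$ are private. In that case it resets
the first $i-1$ symbols to those of $\mu_0$, and replaces $e_l$ at position $i$
by $h_l+h_{\beta(i)}$. The result is a sum of two necklaces that differ at most
in the player named at position $i$. Hence every $\mu_j$ is a combination of
necklaces, and for $j\ge1$ it is a combination of such sums.

A necklace of degree $j\le c-1$ has at most $c$ maximal intervals of private
variables. A player owns at most $\lceil m/c\rceil$ variables of an interval of
length $m$. So every view has at most $d/c+c+(c-1)\le r-a$ elements. In
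particular these necklaces are light. This proves that $\mu\in Q$, and also
items (2) and (3).
\end{proof}

\subsection{Assembling a solution}

\begin{proof}[Proof of Proposition~\ref{prop:measure}]
Define
\[
  q(x)=\Psi_x(\mu).
\]

\emph{The values sum to one.} On a cell of degree $0$, the map
$\Phi=\sum_x\Phi_x$ gives the total weight of all runs. By the property of
marginals, the private variables can be summed out. What remains depends only on
the public variables, their patterns, and the ordering. So $\Phi$ vanishes on
$Y_0$. For $j\ge1$ we have $\iota(\mu_j)\in Y_0$, by
Lemmas~\ref{lem:necklace}(2) and~\ref{lem:lift}(3). Since $\iota(\mu_0)=\mu_0$,
\[
  \sum_xq(x)=\Phi(\mu_0)=\omega(\emptyset)^c=1.
\]

\emph{The values vanish outside the solutions.} Suppose that $x$ violates a
constraint with scope $S$. Let $Y_S\subseteq V$ be spanned by the cells in which
every $i\in S$ is public, say $\alpha_i=(\pi_i,B_i)$, and in which some player
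lies in all the blocks $B_i$ with $i\in S$. This subspace is stable. In a run of
such a cell with output $x$, that player holds a partial assignment extending
$x|_S$. By the support property, the run has weight zero. So $\Phi_x$ vanishes
on $Y_S$, and $\Psi_x$ vanishes on $Y_S\cap Q$ by Lemma~\ref{lem:lift}(3).

It remains to move $\mu$ into $Y_S$ without changing the value of $\Psi_x$. For
$i\in S$, let $H_i$ be the operator on $E^{\otimes d}$ that acts on the $i$-th
factor by $e_l\mapsto h_l$, $h_l\mapsto0$, $z\mapsto0$. It commutes with
$\Gamma$ and raises the degree by one. The operator
\[
  \rho_i=1+\delta_0H_i+H_i\delta_0=1+\partial_0H_i+H_i\partial_0
\]
commutes with $\delta_0$ and preserves the degree. It acts on the $i$-th factor
by $e_l\mapsto z$, $z\mapsto z$, $h_l\mapsto0$.

Let $y$ be obtained from $\mu$ by applying some of the $\rho_i$ with $i\in S$,
and let $i\in S$. By Lemma~\ref{lem:necklace}(1), $\delta_0y$ has degree $c-1$,
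so $H_i\delta_0y$ has degree $c$. The protocols in $y$, $H_iy$, and
$H_i\delta_0y$ agree outside $S$ with translates of protocols in $\mu$. They are
light, by Lemma~\ref{lem:necklace}(3) and $|S|\le a$. So these three elements
lie in $Q$, and~\eqref{eq:psi} gives
\[
  \Psi_x(\rho_iy)=\Psi_x(y)+\Psi_x(\delta_0H_iy)+\Psi_x(H_i\delta_0y)=\Psi_x(y).
\]
After applying $\rho_i$ for all $i\in S$, every position in $S$ carries the
symbol $z$. The result lies in $Y_S\cap Q$, and therefore $q(x)=0$.
\end{proof}

This completes the proof of Theorem~\ref{thm:reduction}.

\begin{example}
Let $c=2$. There are two non-trivial types, one for each order of the two
players. The cell $\mu_0$ gives the odd variables to one player and the even
variables to the other, and $\mu_1$ exchanges their roles one variable at a
time. The formula for $q$ takes the form
\[
  q(x)=\omega(x|_{\mathrm{odd}})\,\omega(x|_{\mathrm{even}})+\sum\omega(t,t'),
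\]
where in each pair $(t,t')$ the two partial assignments disagree on the variable
that is being handed over. The first term is available from any solution of the
linear relaxation over $\F_2$. The others count subwords of length two, and this
is where the dihedral group is used.
\end{example}

\section{Lower bounds for monads and relaxations}\label{sec:lower}

Both $W$ and $M_c$ have natural transformations to $W_c$. So
Theorem~\ref{thm:reduction} is a valid reduction to $\PLC W$ and to $\PLC{M_c}$.

\subsection{Cliques and satisfiability}

\begin{proof}[Proof of Theorem~\ref{thm:monads}(1) and Theorem~\ref{thm:functor}]
Take a graph with $v\ge2$ vertices and an integer $k\ge2$. Let $c$ be the least
power of two with $c\ge k$, and let $L=c^2$. Encode the vertices by distinct
strings of length $L$ over an alphabet $\Sigma$ of size
$\lceil v^{1/L}\rceil\le2v^{1/L}$. Let $I$ have $k$ groups of $L$ variables. For
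each pair of groups, add a constraint saying that they encode adjacent vertices.
Then $I$ is solvable if and only if the graph has a $k$-clique.

Here $d=kL$ and $a=2L$, so $d/c+a+6c^2\le9L$. The instance $D$ of
Theorem~\ref{thm:reduction} therefore has size at most $2^{O(k^4)}v^9$, and it
is built in time $2^{O(k^4)}v^{O(1)}$. An algorithm as in
Theorem~\ref{thm:monads}(1), or a polynomial-time algorithm for $\PLC W$, would
thus give $\FPT=\Wone$.

If the sets of an instance $D$ have bounded size, then $W\circ D$ is an instance
of a fixed multisorted CSP with a Maltsev polymorphism. It can be decided in
polynomial time~\cite{BD}, and this solves $\PLC W$ on such instances.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:monads}(2)]
Suppose that $\PLC{M_c}$ can be solved in time $O(n^{c-\varepsilon})$, where we
may assume $\varepsilon\le1$. Fix $a$, and choose a constant $d$ so large that
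\[
  \zeta=\frac{2a+6c^2}{d}\le\frac{\varepsilon}{2c^2}.
\]
Split the $v$ variables of an $a$-CNF formula into $d$ groups of size at most
$\lceil v/d\rceil$. This gives a CSP instance with $d$ variables over
$\Sigma=\{0,1\}^{\lceil v/d\rceil}$. Its constraints have arity at most $a$, and
its length is $|\Sigma|^av^{O(1)}$. The reduction runs in time
$2^{(1/c+\zeta)v}v^{O(1)}$, which also bounds $n$. Since $c-\varepsilon\ge1$ and
\[
  (c-\varepsilon)(1/c+\zeta)\le1-\frac{\varepsilon}{2c},
\]
the formula is decided in time $2^{(1-\varepsilon/(2c))v}v^{O(1)}$. The saving
does not depend on $a$, which contradicts SETH.
\end{proof}

\begin{remark}\label{rem:upper}
The problem $\PLC{M_c}$ can be solved in time $n^{O(c)}$ by the word test modulo
$2$ at depth $c$. This test asks for words of odd length whose parities of
subwords of length at most $c$, now with repeated letters allowed, are respected
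by the constraints. Solvable instances pass it. Conversely, expanding a product
of matrices $1+T$ shows that these parities determine the map that a word
defines on $U_c$, and hence its length modulo $2c$. Raising the words in each
connected component to a common odd power therefore gives a solution in $M_c$.
Bodirsky~\cite[Section~4]{Bodirsky} performs the test in time polynomial in
$(2n)^c$.
\end{remark}

\subsection{Relaxations via Kan extensions}

Following~\cite{HJO}, we regard a template $A$ and an instance $X$ of $\CSP(A)$
as functors $\mathcal S\to\fin$ on a finite category. The Label Cover form of
$X$ is $A\circ\gr X$, where $\gr X$ is the projection from the category of
elements of $X$. A Label Cover instance $D$ presents a minion
$\gl D=\operatorname{colim}_i(-)^{D(i)}$, and solutions of $D$ in $M$ correspond
to natural transformations $\gl D\to M$. We need the following facts
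from~\cite[Sections~4.1 and~5.6]{HJO}:
\begin{equation}\label{eq:kan}
  \Lan_A\dashv(-\circ A)\dashv\Ran_A,\qquad
  \Ran_AA\simeq\pol(A),\qquad
  \Lan_AX\simeq\gl{A\circ\gr X}.
\end{equation}

\begin{definition}
The \emph{minion relaxation} given by $R\colon\fin\to\set$ accepts the Label
Cover instances that have a solution in $R$. It \emph{runs in time} $t(n)$ if
some algorithm decides acceptance, for all Label Cover instances, in time
$t(n)$. It \emph{solves} $\CSP(A)$ if $X\to A$ whenever it accepts
$A\circ\gr X$.
\end{definition}

The next lemma is a form of~\cite[Theorem~6.11]{BHZ}. The adjunctions give a
short proof.

\begin{lemma}\label{lem:solves}
If the relaxation given by $R$ solves $\CSP(A)$, then every instance that it
accepts has a solution in $\pol(A)$.
\end{lemma}

\begin{proof}
Let $\gl D\to R$, and put $X=\gl D\circ A$. The counit of the first adjunction
in~\eqref{eq:kan} gives $\gl{A\circ\gr X}\simeq\Lan_AX\to\gl D\to R$. So
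$A\circ\gr X$ is accepted, and hence $\gl D\circ A\to A$. The second adjunction
turns this into $\gl D\to\Ran_AA$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relaxations}]
By Lemma~\ref{lem:solves}, a relaxation that solves $\CSP(A_c)$ also solves
$\PLC{M_c}$. So item~(2) follows from Theorem~\ref{thm:monads}(2).

Suppose that a relaxation solves $\CSP(A_c)$ for infinitely many $c$, and let
$D$ be accepted. Choose such a $c$ that exceeds the sizes of all sets of $D$.
Then $D$ has a solution in $M_c$, hence in $W_c$, and $W_c\circ D=W\circ D$. So
the relaxation solves $\PLC W$, and item~(1) follows from
Theorem~\ref{thm:functor}.
\end{proof}

\subsection{Monotone algorithms for the uniform CSP}

When the template is part of the input, we need not assume that the algorithm is
given by a minion. Call an algorithm on Label Cover instances \emph{monotone}
if, whenever it accepts $D\colon\mathcal J\to\fin$ and there is a natural
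transformation $D\to D'$, it accepts $D'$. That is, merging values and adding
new ones never turns acceptance into rejection. A \emph{Maltsev instance} is one
whose sets can be equipped with Maltsev operations that all its maps preserve.

\begin{corollary}\label{cor:monotone}
Unless $\FPT=\Wone$, no monotone polynomial-time algorithm accepts all solvable
Label Cover instances and rejects all unsolvable Maltsev instances.
\end{corollary}

\begin{proof}
Suppose that such an algorithm accepts $D$. Since $\id\to W$, it also accepts
$W\circ D$. This is a Maltsev instance, so it is solvable. Hence the algorithm
solves $\PLC W$, and Theorem~\ref{thm:functor} applies.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

On sets of bounded size, $\PLC{\pol(A)}$ is another presentation of $\CSP(A)$.
On large sets it can be much harder, and a minion relaxation for $\CSP(A)$ has
to solve this harder problem as well. Unless $\FPT=\Wone$, this forces the
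exponent of the relaxation to grow with the template. We end with three
questions.

\paragraph{A single monad.}
Is $\PLC M$ in $\Ptime$ for each fixed monad $M\colon\fin\to\fin$ with no
natural transformation to $\id$? Our examples do not merge into one such monad,
because the groups $U_c$ have unbounded exponent. Substitution of words does not
descend to $W$ either: the words $xxy$ and $y$ are equal in $W$, but not after
$x$ is replaced by a product of three new letters. The groups of exponent $4$
are a natural test case.

\paragraph{NP-hardness.}
The number of frames in our reduction is exponential in $c$. Is $\PLC W$
$\NP$-hard, or can it be solved in quasi-polynomial time?

\paragraph{Uniform algorithms.}
Is there a polynomial-time decision algorithm for all tractable templates, with
the template as part of the input? By Corollary~\ref{cor:monotone}, unless
$\FPT=\Wone$, it cannot be a monotone test that accepts all solvable instances.
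It could still exploit the fact that its input is itself closed under a
polymorphism, and does not merely map to an instance that is.

\begin{thebibliography}{99}

\bibitem{AMM} E.~Aichinger, P.~Mayr, and R.~McKenzie.
On the number of finite algebraic structures.
\emph{J. Eur. Math. Soc.}, 16(8):1673--1686, 2014.

\bibitem{Alon} N.~Alon. Splitting necklaces.
\emph{Adv. Math.}, 63(3):247--253, 1987.

\bibitem{BBKO} L.~Barto, J.~Bul\'in, A.~Krokhin, and J.~Opr\v{s}al.
Algebraic approach to promise constraint satisfaction.
\emph{J. ACM}, 68(4), 2021.

\bibitem{BHZ} L.~Barto, M.~Hadek, and D.~Zhuk.
Toward a uniform algorithm and uniform reduction for constraint problems.
arXiv:2604.06335, 2026.

\bibitem{Bodirsky} M.~Bodirsky.
Taylor CSPs are FPT when parameterized by domain size. arXiv:2612.43838, 2026.

\bibitem{Borel} A.~Borel. \emph{Seminar on Transformation Groups}.
Annals of Mathematics Studies 46, Princeton University Press, 1960.

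\bibitem{BGJLW} J.~Brakensiek, V.~Guruswami, B.~M.~P. Jansen, V.~Lagerkvist, and
M.~Wahlstr\"om. The richness of CSP non-redundancy. arXiv:2507.07942, 2025.

\bibitem{Brown} R.~Brown. The twisted Eilenberg--Zilber theorem.
In \emph{Simposio di Topologia (Messina, 1964)}, pages 33--37, 1965.

\bibitem{Bulatov17} A.~Bulatov. A dichotomy theorem for nonuniform CSPs.
In \emph{FOCS 2017}, pages 319--330.

\bibitem{BD} A.~Bulatov and V.~Dalmau.
A simple algorithm for Mal'tsev constraints.
\emph{SIAM J. Comput.}, 36(1):16--27, 2006.

\bibitem{Carlson} J.~F. Carlson.
The varieties and the cohomology ring of a module.
\emph{J. Algebra}, 85(1):104--143, 1983.

\bibitem{DalmauO24} V.~Dalmau and J.~Opr\v{s}al.
Local consistency as a reduction between constraint satisfaction problems.
In \emph{LICS 2024}.

\bibitem{DF} R.~G. Downey and M.~R. Fellows.
Fixed-parameter tractability and completeness II: On completeness for W[1].
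\emph{Theoret. Comput. Sci.}, 141:109--131, 1995.

\bibitem{HJO} M.~Hadek, T.~Jakl, and J.~Opr\v{s}al.
A categorical perspective on constraint satisfaction: The wonderland of
adjunctions. In \emph{LICS 2026}. Full version: arXiv:2503.10353.

\bibitem{IP} R.~Impagliazzo and R.~Paturi. On the complexity of $k$-SAT.
\emph{J. Comput. Syst. Sci.}, 62(2):367--375, 2001.

\bibitem{LichterP} M.~Lichter and B.~Pago.
Limitations of affine integer relaxations for solving constraint satisfaction
problems. arXiv:2407.09097, 2024.

\bibitem{Milnor} J.~Milnor. Link groups.
\emph{Ann. of Math.}, 59(2):177--195, 1954.

\bibitem{Therien} D.~Th\'erien. Subword counting and nilpotent groups.
In \emph{Combinatorics on Words: Progress and Perspectives}, pages 297--305.
Academic Press, 1983.

\bibitem{Zhuk20} D.~Zhuk. A proof of the CSP dichotomy conjecture.
\emph{J. ACM}, 67(5), 2020.

\bibitem{Zhuk25} D.~Zhuk.
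Singleton algorithms for the constraint satisfaction problem. Preprint, 2025.

\bibitem{Zhuk26} D.~Zhuk.
Universal algorithms for the constraint satisfaction problem.
arXiv:2612.39321, 2026.

\end{thebibliography}

\end{document}
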